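\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{hyp}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbf R}
\def\E{\mathbf E}
\def\P{\mathbf P}
\def\G{\mathcal G}
\def\car{\mathbf 1}
\def\dif{\,\mathrm d}
\def\eps{\varepsilon}
\def\HS{\mathrm{HS}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}

\begin{document}
\title[Wasserstein distance between DPP]{The Wasserstein distance between determinantal point processes and application to stationary matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two determinantal point processes on a compact set are at finite quadratic Wasserstein distance exactly when they have the same eigenvalues. We show that on a large convex set this distance is comparable, up to an error of order one per point, to an explicit distance between two Gaussian laws. The leading constant is sharp for constant intensities, and no decay or invariance of the kernels is assumed. We then characterize the pairs of stationary planar determinantal processes which are at finite distance per unit volume.
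\end{abstract}
\maketitle

\section{Introduction}

A determinantal point process (DPP), as defined by Macchi \cite{Macchi}, is specified by an operator, whereas what one observes is a cloud of points. It is natural to ask how far the points must be moved when the operator is changed. Decreusefond and Moroz \cite{DM} studied this question for the quadratic matching cost $\mathcal W_c$. They proved that on a compact set, $\mathcal W_c$ is finite if and only if the two operators have the same eigenvalues \cite[Theorem 10]{DM}. Their proof bounds the displacement of each point by the diameter of the set. They also state a finer bound for projection kernels \cite[Theorem 13]{DM}, which does not hold in general. To our knowledge this was first noticed by Boccato, Pieroni and Trevisan \cite{BPT}, who obtained upper bounds in total variation and in a Wasserstein distance of order one.

More is known about the cost of matching a point process with a deterministic reference. For $N$ independent points in a square of area $N$, it is of order $N\log N$ \cite{AKT,AST}. Under a logarithmic condition, a planar hyperuniform process is at finite distance per unit volume from the Lebesgue measure \cite{LRY,HL}, so any two such processes are at finite distance from each other. A planar process which is not hyperuniform is infinitely far from the Lebesgue measure \cite{DFHL}. Two of these can only be compared by coupling their fluctuations at all scales. Conditions under which a transport preserves the asymptotic variance are given in \cite{KLLY,LK}. What we need is the converse construction, which starts from the variances and produces a transport.

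We determine here the size of $W=\sqrt{2\mathcal W_c}$ for arbitrary Hermitian kernels with the same eigenvalues and with intensities bounded from above and below (Theorem~\ref{thm:main}). It is given by an explicit quantity $\G$ which involves only $K(x,x)$ and $|K(x,y)|^2$. For unit intensities on a convex set of volume $N$, we get
\[
|W-\G|\le C\sqrt{N\log(2+\G^2/N)}.
\]
We also extend the finiteness criterion of \cite{DM} to infinite volume (Theorem~\ref{thm:stat}). Two stationary planar DPP of unit intensity, with structure factors $S_\mu$ and $S_\nu$, are at finite distance per unit volume if and only if
\[
\int_{|k|\le 1}\Bigl(\sqrt{S_\mu(k)}-\sqrt{S_\nu(k)}\Bigr)^2\,\frac{\dif k}{|k|^2}<\infty .
\]
For kernels with a logarithmic moment, this means that only the first two power sums of the eigenvalues have to agree. Our estimates do not cover dimension one, and they do not resolve displacements smaller than the typical spacing between points.

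Section~\ref{sec:dpp} recalls what we need on DPP and proves the inequality on which the rest depends. Section~\ref{sec:ot} collects tools of optimal transport. The distance between two DPP is evaluated in Section~\ref{sec:dist}, and Section~\ref{sec:stat} treats stationary processes.

\section{Determinantal point processes}\label{sec:dpp}

A \emph{kernel} on $\Lambda\subset\R^d$ is a Hermitian, locally trace class operator $K$ on $L^2(\Lambda)$ with $0\le K\le\Id$. The DPP $\mu_K$ has correlation functions $\det(K(x_i,x_j))$ and intensity $\rho_K(x)=K(x,x)$. We identify a configuration $\xi$ with its counting measure and write $\xi(f)=\sum_{x\in\xi}f(x)$. For real $f$,
\begin{equation}\label{eq:var}
\Var\xi(f)=\int f^2\rho_K-\iint f(x)f(y)|K(x,y)|^2\dif x\dif y\le\int f^2\rho_K .
\end{equation}
The notation $\|\cdot\|_p$ is reserved for the norm of $L^p(\P)$.

Suppose that $K$ is trace class, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and eigenfunctions $\phi_i$. Let $I$ contain each index $i$ independently with probability $\lambda_i$. By \cite{HKPV}, $\mu_K$ is obtained by drawing $I$, and then the $|I|$ points of the DPP whose kernel is the projection onto the span of $(\phi_i,\ i\in I)$. Applied to the restriction of $K$ to a set $A$, this shows that $\xi(A)$ is distributed as a sum of independent Bernoulli variables.

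\begin{lemma}\label{lem:mono}
Let $K$ be trace class and let $n<n'$ be two possible values of $\xi(\Lambda)$. The laws of $\xi$ given $\xi(\Lambda)=n$ and given $\xi(\Lambda)=n'$ can be coupled so that the first configuration is contained in the second.
\end{lemma}
\begin{proof}
The law of $I$ given $|I|=n$ is stochastically increasing in $n$. This is proved in \cite{BBL} for finitely many indices, and the conditional laws converge in total variation as indices are added. We can thus couple the two index sets by inclusion. Two DPP with ordered kernels can in turn be coupled by inclusion \cite{Goldman,Lyons}.
\end{proof}

\subsection{Noisy observation of a DPP}

For a Gaussian vector observed in Gaussian noise, the conditional expectation is linear. We show that this is nearly true for linear statistics of any DPP, whatever their number. The use of a Stein identity for such a purpose goes back at least to \cite{NPS}. Our identity is suggested by bosonization \cite{ML}, in which particle--hole operators play the role of creation operators.

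\begin{lemma}\label{lem:stein}
Let $\xi$ be a DPP with trace class kernel and let $f:\Lambda\to\R^m$ satisfy $|f|\le\delta\le 1/2$. Let $X=\xi(f)-\E\xi(f)$, with covariance matrix $\Sigma$, and let $Y=X+Z$, where $Z$ is an independent standard Gaussian vector. Then
\[
\E\bigl|\E[X\,|\,Y]-\Sigma(\Id+\Sigma)^{-1}Y\bigr|^2\le 18\,\delta^2\tr\Sigma .
\]
\end{lemma}
\begin{proof}
We have $X-\Sigma(\Id+\Sigma)^{-1}Y=(\Id+\Sigma)^{-1}(X-\Sigma Z)$. By duality, it suffices to show that for bounded continuous $F:\R^m\to\R^m$,
\begin{equation}\label{eq:dual}
\E\bigl[(\Id+\Sigma)^{-1}(X-\Sigma Z)\cdot F(Y)\bigr]\le\delta\sqrt{18\tr\Sigma}\ \|F(Y)\|_2 .
\end{equation}
This inequality is stable under convergence of $X$ in $L^2$. If $K$ is truncated to its first $r$ eigenvalues, the configuration can be left unchanged when $I\subset\{1,\dots,r\}$, and it always has at most $|I|$ points. We may therefore assume that $K$ has finite rank $r$.

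Add to $\Lambda$ atoms $o_1,\dots,o_r$ of unit mass, on which we set $f=0$. The functions $\psi_i=\sqrt{\lambda_i}\,\phi_i+\sqrt{1-\lambda_i}\,\car_{o_i}$ are orthonormal. Let $P$ be the projection onto their span and $Q=\Id-P$. The kernel $P$ agrees with $K$ on $\Lambda$. So we can view $X$ as a function of $(x_1,\dots,x_r)$, drawn with density $|\Psi|^2$, where $\Psi=\det(\psi_i(x_l))/\sqrt{r!}$.

For a bounded operator $B$, let $B^\sharp$ be the sum of the actions of $B$ on each of the $r$ variables. Then $B^\sharp\Psi$ is the sum over $i$ of the determinants in which $\psi_i$ is replaced by $B\psi_i$. Write $B\psi_i=PB\psi_i+QB\psi_i$. The determinants containing $QB\psi_i$ are orthogonal for distinct $i$, hence
\begin{equation}\label{eq:slater}
B^\sharp\Psi=\tr(PB)\,\Psi+(QBP)^\sharp\Psi,\qquad \|(QBP)^\sharp\Psi\|_{L^2}=\|QBP\|_{\HS}.
\end{equation}
Choose coordinates in which $\Sigma=\diag(\sigma_j)$ and set $T_j=Qf_jP$. By \eqref{eq:slater} and polarization,
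\[
X_j\Psi=T_j^\sharp\Psi,\qquad (T_j^*)^\sharp\Psi=0,\qquad \langle T_j,T_l\rangle_{\HS}=\sigma_j\car_{j=l}.
\]
The second relation gives $\langle T_j^\sharp(F_j(X+z)\Psi),\Psi\rangle=0$ for every $z\in\R^m$.

Moving a point from $x$ to $y$ adds $b(x,y)=f(y)-f(x)$ to $X$. Moreover, for any $v\in\R^m$,
\[
\E F_j(v+b+Z)=\E[F_j(v+Z)M],\quad\text{where } M=M(x,y)=e^{b\cdot Z-|b|^2/2}.
\]
Let $B_j$ be the operator with kernel $T_j(x,y)(M(x,y)-1)$, which depends only on $Z$. Averaging over $z=Z$ gives $\E_Z\langle(T_j+B_j)^\sharp\Psi,F_j(X+Z)\Psi\rangle=0$, that is,
\begin{equation}\label{eq:steinid}
\E[X_jF_j(Y)]=-\E_Z\bigl\langle B_j^\sharp\Psi,\ F_j(X+Z)\Psi\bigr\rangle .
\end{equation}
With $g=f\cdot Z$, the kernel $T_j(x,y)\,b(x,y)\cdot Z$ is that of $T_jg-gT_j$. Since $PT_j=0$ and $\tr(PgT_j)=\sigma_jZ_j$, we obtain
\[
\tr(PB_j)=-\sigma_jZ_j+r_j,\qquad r_j=\iint T_j(x,y)\overline{P(x,y)}\,(M-1-b\cdot Z)\dif x\dif y .
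\]
Now \eqref{eq:slater}, \eqref{eq:steinid} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:coord}
\bigl|\E[(X_j-\sigma_jZ_j)F_j(Y)]\bigr|\le\Bigl(\|r_j\|_2+\bigl(\E\|B_j\|_{\HS}^2\bigr)^{1/2}\Bigr)\|F_j(Y)\|_2 .
\end{equation}
As $|b|\le2\delta\le1$,
\[
\E(M-1)^2=e^{|b|^2}-1\le8\delta^2,\qquad \E(M-1-b\cdot Z)^2=e^{|b|^2}-1-|b|^2\le4\delta^2|b|^2 .
\]
The first bound gives $\sum_j\E\|B_j\|_{\HS}^2\le8\delta^2\tr\Sigma$. We combine the second with $(1+\sigma_j)^2\ge4\sigma_j$ and Bessel's inequality for the orthogonal family $(T_j)$:
\[
\sum_j\frac{\E|r_j|^2}{(1+\sigma_j)^2}\le\delta^2\iint|P(x,y)|^2|b(x,y)|^2\dif x\dif y=2\delta^2\tr\Sigma .
\]
Dividing \eqref{eq:coord} by $1+\sigma_j$ and summing gives \eqref{eq:dual}, since $\sqrt2+\sqrt8=\sqrt{18}$.
\end{proof}

\section{Distances between measures}\label{sec:ot}

Fix $d\ge2$ and a convex body $\Omega\subset\R^d$ of volume one. We work on $\Lambda=R\,\Omega$ with $R\ge4$, and we write $N=R^d$ for its volume. For finite measures $\sigma,\sigma'$ on $\Lambda$, let $w(\sigma,\sigma')^2$ be the infimum of $\int|x-y|^2\dif\pi$ over all measures $\pi$ with marginals $\sigma$ and $\sigma'$. It is infinite when the masses differ. We identify an absolutely continuous measure with its density.

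Let $0=\omega_0<\omega_1\le\dots$ be the eigenvalues of the Neumann Laplacian of $\Lambda$, and let $(u_j)$ be real orthonormal eigenfunctions. Let $m$ be the number of eigenvalues in $(0,1]$. By scaling, $\omega_1=cR^{-2}\ge c/N$. The Neumann heat kernel satisfies $p_t(x,x)\le Ct^{-d/2}$ for $t\le1/\omega_1$, see \cite[Section 2.4]{Davies}. Hence $\sum_{0<\omega_j\le s}u_j(x)^2\le Cs^{d/2}\le Cs$ for $s\le1$. It follows that for any nonincreasing $g\ge0$,
\begin{equation}\label{eq:weyl}
\sum_{j=1}^mg(\omega_j)u_j(x)^2\le C\int_0^1g,\qquad \sum_{j=1}^mg(\omega_j)\le CN\int_0^1g .
\end{equation}

For a signed measure $\sigma$, set $J\sigma=(\omega_j^{-1/2}\sigma(u_j))_{j\ge1}$. Its $\ell^2$ norm is the $\dot H^{-1}$ norm of $\sigma$:
\begin{equation}\label{eq:H}
|J\sigma|=\sup\Bigl\{|\sigma(\varphi)|:\ \int_\Lambda\varphi=0,\ \int_\Lambda|\nabla\varphi|^2\le1\Bigr\}\le CR\,\|\sigma\|_{L^2}.
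\end{equation}

\begin{theorem}[See {\cite[Section 5.5.2]{Santambrogio}}]\label{thm:H}
If $\sigma$ and $\sigma'$ have the same mass and have densities with values in $[\alpha,\beta]\subset(0,\infty)$ on the convex set $\Lambda$, then
\[
\beta^{-1/2}|J(\sigma-\sigma')|\le w(\sigma,\sigma')\le\alpha^{-1/2}|J(\sigma-\sigma')| .
\]
\end{theorem}

\begin{theorem}[See \cite{Gelbrich}]\label{thm:gelbrich}
If two random vectors $X,X'$ have means $v,v'$ and covariances $\Gamma,\Gamma'$, then
\[
\E|X-X'|^2\ge|v-v'|^2+\tr\bigl(\Gamma+\Gamma'-2(\Gamma^{1/2}\Gamma'\Gamma^{1/2})^{1/2}\bigr).
\]
Equality is attained by a pair of Gaussian vectors.
\end{theorem}

\section{Distances between point processes}\label{sec:dist}

For two kernels $K$ and $L$ on $\Lambda$, let $W(\mu_K,\mu_L)$ be the infimum of $\|w(\xi,\zeta)\|_2$ over all couplings $(\xi,\zeta)$ of $\mu_K$ and $\mu_L$. The cost of \cite{DM} is $\mathcal W_c=W^2/2$.

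\begin{definition}
Let $a(x)=(\omega_j^{-1/2}u_j(x))_{1\le j\le m}$. Under $\mu_K$, the vector $\xi(a)$ has mean $v_K=\int a\rho_K$ and covariance
\[
\Gamma_K=\int aa^{\top}\rho_K-\iint a(x)a(y)^{\top}|K(x,y)|^2\dif x\dif y .
\]
We define
\[
\G(K,L)^2=|v_K-v_L|^2+\tr\bigl(\Gamma_K+\Gamma_L-2(\Gamma_K^{1/2}\Gamma_L\Gamma_K^{1/2})^{1/2}\bigr).
\]
\end{definition}

\begin{hyp}\label{hyp}
The intensities $\rho_K$ and $\rho_L$ take their values in $[\alpha,\beta]\subset(0,\infty)$, and $\tr K=\tr L$.
\end{hyp}
This hypothesis is in force throughout the section. The positive constants $c$ and $C$ depend only on $\Omega$, $\alpha$ and $\beta$. By \eqref{eq:var}, $\Gamma_K\le\beta\diag(1/\omega_j)$ and $\Var\xi(\Lambda)\le\beta N$.

\subsection{Gaussian coupling}

In the plane, the total variance of $\xi(a)$ can be of order $N\log N$. We approximate $\xi(a)$ by a Gaussian vector with a squared error of order $N$. We use a martingale embedding, as in \cite{EMZ}, in which low frequencies are revealed first. Since two configurations can only be matched when they have the same cardinality, we also need the Gaussian vector to be independent of the number of points.

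\begin{theorem}\label{thm:gauss}
One can construct $\xi$ of law $\mu_K$ and a Gaussian vector $G$ of mean $v_K$ and covariance $\Gamma_K$ such that $G$ is independent of $\xi(\Lambda)$ and $\E|\xi(a)-G|^2\le CN$.
\end{theorem}
\begin{proof}
Write $X=\xi(a)-v_K$, $\Gamma=\Gamma_K$ and $n=\xi(\Lambda)$. Let
\[
D_t=\diag\bigl(d_t(\omega_j)\bigr)_{j\le m},\qquad d_t(\omega)=\frac{t^{3/2}\omega^{1/2}}{t+\omega}.
\]
For $t>0$, the derivative satisfies $0<\dot D_t\le2D_t/t$. By \eqref{eq:weyl},
\begin{equation}\label{eq:jump}
|D_t^{1/2}a(x)|^2\le C\int_0^\infty\frac{t^{3/2}\dif\omega}{\omega^{1/2}(t+\omega)}\le Ct .
\end{equation}
Fix a constant $\tau\in(0,1]$ such that this bound is at most $1/4$ for $t\le\tau$.

Let $B$ be a standard Brownian motion in $\R^m$, independent of $\xi$, and let
\[
Y_t=D_tX+\int_0^t\dot D_s^{1/2}\dif B_s .
\]
The likelihood of $(Y_s)_{s\le t}$ given $\xi$ is $\exp(X\cdot Y_t-X\cdot D_tX/2)$, so $Y_t$ is a sufficient statistic. Set $\Gamma_t=\Gamma^{1/2}(\Id+\Gamma^{1/2}D_t\Gamma^{1/2})^{-1}\Gamma^{1/2}$, which equals $(\Gamma^{-1}+D_t)^{-1}$ when $\Gamma$ is invertible. The linear regression of $X$ on $Y_t$ is $\Gamma_tY_t$, and the residual has covariance $\Gamma_t$. We have $\dot\Gamma_t=-\Gamma_t\dot D_t\Gamma_t$ and
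\[
\Gamma_t\le\diag\bigl((\omega_j/\beta+d_t(\omega_j))^{-1}\bigr)\le C\diag\bigl((\omega_j(\omega_j+t))^{-1/2}\bigr),
\]
as is seen by separating the cases $\omega_j\le t$ and $\omega_j>t$. Consequently,
\begin{equation}\label{eq:Gt}
\Gamma_t\le D_t^{-1},\qquad\|\Gamma_t\|_{\mathrm{op}}\le\frac{CN}{\sqrt{1+Nt}},\qquad\tr\Gamma_\tau\le CN .
\end{equation}

Let $\mathcal F_t=\sigma(n;\,Y_s,\ s\le t)$. By the innovation theorem \cite[Chapter 7]{LS},
\[
\dif Y_t=\dot D_t\,\E[X|\mathcal F_t]\dif t+\dot D_t^{1/2}\dif V_t,
\]
where $V$ is an $(\mathcal F_t)$-Brownian motion. In particular, $V$ is independent of $n$. Let $G_0$ be a centered Gaussian vector of covariance $\Gamma_\tau$, independent of everything else, and set
\[
G=v_K+\int_0^\tau\Gamma_t\dot D_t^{1/2}\dif V_t+G_0 .
\]
This vector is Gaussian, independent of $n$, and has covariance $(\Gamma-\Gamma_\tau)+\Gamma_\tau=\Gamma$. Define
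\[
e_t=\E[X|Y_t]-\Gamma_tY_t,\qquad e'_t=\E[X|\mathcal F_t]-\E[X|Y_t].
\]
It\^o's formula for $\Gamma_tY_t$ gives
\[
\xi(a)-G=(X-\Gamma_\tau Y_\tau)-G_0+\int_0^\tau\Gamma_t\dot D_te_t\dif t+\int_0^\tau\Gamma_t\dot D_te'_t\dif t .
\]
The first two terms have second moment $\tr\Gamma_\tau\le CN$. It remains to bound the integrals.

\emph{First integral.} Lemma~\ref{lem:stein} with $f=D_t^{1/2}a$, together with \eqref{eq:var} and \eqref{eq:jump}, gives $\E|D_t^{1/2}e_t|^2\le Ct^2N$. Since $e_t=\E[X-\Gamma_tY_t|Y_t]$, the vector $D_t^{1/2}e_t$ is centered and its covariance is at most $\Id$. Let $h=D_t^{1/2}\Gamma_t\dot D_te_t$. This is the image of $D_t^{1/2}e_t$ by the matrix $(D_t^{1/2}\Gamma_tD_t^{1/2})(\dot D_tD_t^{-1})$, whose norm is at most $2/t$. Hence
\[
\E|h|^2\le CN\quad\text{and}\quad\E h_j^2\le4/t^2\ \text{ for all }j.
\]
We have $1/d_t(\omega)\le2(t\omega)^{-1/2}$ if $\omega\le t^2$, and $1/d_t(\omega)\le2t^{-3/2}$ if $t^2<\omega\le1$. By \eqref{eq:weyl},
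\[
\E|\Gamma_t\dot D_te_t|^2=\sum_j\frac{\E h_j^2}{d_t(\omega_j)}\le\frac{CN}{t^{5/2}}\int_0^{t^2}\frac{\dif\omega}{\sqrt\omega}+\frac{CN}{t^{3/2}}\le\frac{CN}{t^{3/2}}.
\]
As $t^{-3/4}$ is integrable, the first integral has norm at most $C\sqrt N$ in $L^2(\P)$.

\emph{Second integral.} Let $\mathsf I$ denote mutual information. Duncan's formula \cite{Duncan} states that
\[
2\,\mathsf I(X;Y_t)=\int_0^t\E\bigl|\dot D_s^{1/2}(X-\E[X|Y_s])\bigr|^2\dif s .
\]
Subtract the same formula applied conditionally on $n$. Since $n$ and $Y$ are independent given $X$, we get
\begin{equation}\label{eq:info}
\int_0^t\E|\dot D_s^{1/2}e'_s|^2\dif s=2\,\mathsf I(n;Y_t).
\end{equation}
The integer $q=\lfloor n\sqrt t\rfloor$ has variance at most $C(1+Nt)$, so its entropy is at most $C\log(2+Nt)$. Two values of $n$ with the same $q$ differ by less than $t^{-1/2}$. By Lemma~\ref{lem:mono} and \eqref{eq:jump}, the corresponding conditional laws of $D_t^{1/2}X$ can be coupled within distance $C$. Now $D_t^{-1/2}Y_t$ is obtained from $D_t^{1/2}X$ by adding a standard Gaussian vector. By convexity, the relative entropy between the two conditional laws of $Y_t$ is therefore at most $C$. Thus $\mathsf I(n;Y_t\,|\,q)\le C$, and the chain rule shows that \eqref{eq:info} is at most $C\log(2+Nt)$.

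Let $t_0=0$ and $t_k=\min(\tau,4^k/N)$ for $k\ge1$. Since $\int_{t_k}^{t_{k+1}}\Gamma_t\dot D_t\Gamma_t\dif t\le\Gamma_{t_k}$, the Cauchy--Schwarz inequality and \eqref{eq:Gt} give
\[
\E\Bigl|\int_{t_k}^{t_{k+1}}\Gamma_t\dot D_te'_t\dif t\Bigr|^2\le\|\Gamma_{t_k}\|_{\mathrm{op}}\int_{t_k}^{t_{k+1}}\E|\dot D_t^{1/2}e'_t|^2\dif t\le CN\,\frac{k+1}{2^k}.
\]
The square roots of these bounds sum to $C\sqrt N$.
\end{proof}

\subsection{Linearization}

We now compare the matching cost with $|\xi(a)-\zeta(a)|$, in the spirit of \cite{AST}. To use Theorem~\ref{thm:H}, we replace a configuration by a density which is everywhere close to its intensity. We do so with a dyadic stopping rule, a device also used in \cite{HMO}. We view $\R^m$ as a subspace of $\ell^2$.

\begin{lemma}\label{lem:smooth}
Let $\xi$ have law $\mu_K$, let $\rho=\rho_K$ and $s=\xi(\Lambda)/\tr K$. For $R^{-1/2}\le\eps\le1/2$, there is a density $\xi^\eps$, which is a function of $\xi$ and has the same mass, such that:
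\begin{enumerate}
\item if $|s-1|\le\eps$ then $|\xi^\eps-\rho|\le\eps\rho$, and otherwise $\xi^\eps=s\rho$;
\item $\E|J\xi^\eps-\xi(a)|^2\le CN\log(1/\eps)$;
\item $\E\,w(\xi,\xi^\eps)^2\le CN\log(1/\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\Omega$ is a bi-Lipschitz image of a cube. The images of the dyadic subcubes, dilated by $R$, form nested partitions $\mathcal D_k$ of $\Lambda$. With $\ell_k=2^{-k}R$, a cell $A\in\mathcal D_k$ has diameter at most $C\ell_k$ and volume at least $c\ell_k^d$. It satisfies the Poincar\'e inequality
\[
\inf_{z\in\R}\int_A(\varphi-z)^2\le C\ell_k^2\int_A|\nabla\varphi|^2 .
\]
Let $k_\eps$ be the largest $k$ with $\ell_k\ge\eps^{-2}$. Set $s_A=\xi(A)/\int_A\rho$, and call $A$ \emph{good} if $|s_A-1|\le\eps$. For $A\in\mathcal D_k$ with $k\le k_\eps$, the moment and Chernoff bounds for sums of Bernoulli variables give
\begin{equation}\label{eq:chernoff}
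\E s_A^4\le C,\qquad\P(A\text{ is not good})\le2e^{-c\eps^2\ell_k^d}\le2e^{-c\ell_k}.
\end{equation}
Start from $\Lambda$. Replace a cell by its children whenever its generation is less than $k_\eps$ and all its children are good. Let $\mathcal P$ be the final partition and set
\[
\xi^\eps=\sum_{A\in\mathcal P}s_A\,\rho\,\car_A,\qquad\xi^\circ=\sum_{A\in\mathcal D_{k_\eps}}s_A\,\rho\,\car_A .
\]
A cell whose children are all good is itself good, which proves (1). For $k<k_\eps$, a cell of $\mathcal D_k$ belongs to $\mathcal P$ with probability at most $Ce^{-c\ell_k}$.

The function $\xi^\eps-\xi^\circ$ has zero integral on each cell of $\mathcal P$, and it vanishes on those of generation $k_\eps$. By \eqref{eq:H}, the Poincar\'e and Cauchy--Schwarz inequalities, and \eqref{eq:chernoff},
\begin{align*}
\E|J(\xi^\eps-\xi^\circ)|^2&\le C\sum_{k<k_\eps}\sum_{A\in\mathcal D_k}\ell_k^2\,\E\Bigl[\car_{A\in\mathcal P}\int_A(s_A\rho-\xi^\circ)^2\Bigr]\\
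&\le CN\sum_{k<k_\eps}\ell_k^2e^{-c\ell_k}\le CN .
\end{align*}
Let $\Pi$ be the conditional expectation on $\mathcal D_{k_\eps}$ for the measure $\rho\dif x$. The variable $(\xi-\xi^\circ)(u_j)=\xi(u_j-\Pi u_j)$ is centered. By \eqref{eq:var} and the Poincar\'e inequality, its variance is at most $C\min(1,\eps^{-4}\omega_j)$. Since $\omega_j>1$ for $j>m$, \eqref{eq:weyl} gives
\[
\E|J\xi^\circ-\xi(a)|^2\le C\sum_{j\le m}\min(\omega_j^{-1},\eps^{-4})+\E\|\xi^\circ\|_{L^2}^2\le CN\log(1/\eps).
\]
This proves (2).

For $\eps=1/2$, we transport the mass inside each cell of $\mathcal P$. The cells of the last generation have bounded diameter and the others are summed as above, so $\E\,w(\xi,\xi^{1/2})^2\le CN$. For general $\eps$, (1) shows that either $\xi^\eps=\xi^{1/2}$, or both densities take their values in $[\alpha/2,3\beta/2]$. Theorem~\ref{thm:H} then gives $w(\xi^{1/2},\xi^\eps)\le C|J\xi^{1/2}-J\xi^\eps|$, and (3) follows from (2).
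\end{proof}

We also need to compare configurations of different cardinalities. Choose $\theta,\theta'\in[0,1]$ with $\max(\theta,\theta')=1$ such that $\theta\xi$ and $\theta'\zeta$ have the same mass, and set $w_0(\xi,\zeta)=w(\theta\xi,\theta'\zeta)$. Then $w_0=w$ when the cardinalities agree. In general, by integrality of the bipartite matching polytope, the smaller configuration can be injected into the larger one with a sum of squared distances at most $w_0^2$.

\begin{lemma}\label{lem:lin}
Let $(\xi,\zeta)$ be any coupling of $\mu_K$ and $\mu_L$, and let $\Delta=\|\xi(a)-\zeta(a)\|_2$. For $R^{-1/2}\le\eps\le1/2$,
\[
\frac{1-\eps}{\sqrt\beta}\,\Delta-C\sqrt{N\log\tfrac1\eps}\le\|w_0(\xi,\zeta)\|_2\le\frac{1+3\eps}{\sqrt\alpha}\,\Delta+C\sqrt{N\log\tfrac1\eps}.
\]
\end{lemma}
\begin{proof}
Let $s=\xi(\Lambda)/\tr K$ and $s'=\zeta(\Lambda)/\tr K$, and let $\mathcal E$ be the event that both lie in $[1-\eps,1+\eps]$. Set
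\[
U=\car_{\mathcal E}\,w(\theta\xi^\eps,\theta'\zeta^\eps),\qquad U'=\car_{\mathcal E}\,|J(\theta\xi^\eps-\theta'\zeta^\eps)| .
\]
On $\mathcal E$, both densities lie between $\alpha(1-\eps)^2/(1+\eps)$ and $\beta(1+\eps)$. Theorem~\ref{thm:H} yields
\[
(1-\eps)\beta^{-1/2}U'\le U\le(1+3\eps)\alpha^{-1/2}U' .
\]
It suffices to show that $U-w_0(\xi,\zeta)$ and $U'-|\xi(a)-\zeta(a)|$ have norm at most $C\sqrt{N\log(1/\eps)}$ in $L^2(\P)$.

Both $w(\theta\xi^\eps,\theta'\zeta^\eps)$ and $|J(\xi^\eps-\zeta^\eps)|$ are bounded by $CR\sqrt N(1+s+s')$. By \eqref{eq:chernoff}, $\P(\mathcal E^c)\le4e^{-cR}$, and the restrictions of these two variables to $\mathcal E^c$ have norm at most $C$. The claim for $U$ then follows from Lemma~\ref{lem:smooth}(3) and the triangle inequality. On $\mathcal E$, \eqref{eq:H} and $R\le\sqrt N$ give
\[
(1-\theta)|J\xi^\eps|+(1-\theta')|J\zeta^\eps|\le C(2-\theta-\theta')N\le C|\xi(\Lambda)-\zeta(\Lambda)| .
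\]
The right-hand side has norm at most $C\sqrt N$, because the two cardinalities have the same mean. The claim for $U'$ now follows from Lemma~\ref{lem:smooth}(2).
\end{proof}

\subsection{The distance between two DPP}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp} and let $R^{-1/2}\le\eps\le1/2$. If $K$ and $L$ have the same nonzero eigenvalues, counted with multiplicity, then
\begin{align*}
W(\mu_K,\mu_L)&\ge\frac{1-\eps}{\sqrt\beta}\,\G(K,L)-C\sqrt{N\log(1/\eps)},\\
W(\mu_K,\mu_L)&\le\frac{1+3\eps}{\sqrt\alpha}\,\G(K,L)+C\sqrt{N\log(1/\eps)}.
\end{align*}
In particular, $W^2+N$ and $\G^2+N$ are within constant factors of each other.

If the eigenvalues differ, the upper bound holds for $\|w_0(\xi,\zeta)\|_2$ under a coupling such that $\E|\xi(\Lambda)-\zeta(\Lambda)|\le\sum_i|\lambda_i^K-\lambda_i^L|$.
\end{theorem}
\begin{proof}
For any coupling, $\Delta\ge\G(K,L)$ by Theorem~\ref{thm:gelbrich}. Since $w\ge w_0$, Lemma~\ref{lem:lin} gives the lower bound.

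As in \cite[Theorem 8]{DM}, take independent uniform variables $U_i$ on $[0,1]$, and let $n$ and $n'$ count the indices with $U_i\le\lambda_i^K$ and $U_i\le\lambda_i^L$ respectively. Then $\E|n-n'|\le\sum_i|\lambda_i^K-\lambda_i^L|$. Independently, take a Gaussian pair $(G,G')$ with means $v_K,v_L$ and covariances $\Gamma_K,\Gamma_L$ such that $\|G-G'\|_2=\G(K,L)$.

By the independence asserted in Theorem~\ref{thm:gauss}, $(n,G)$ has the same law as the pair $(\xi(\Lambda),G)$ of that theorem. We can therefore draw $\xi$ from its conditional law given $(n,G)$, and likewise $\zeta$ given $(n',G')$. This is a coupling of $\mu_K$ and $\mu_L$ with cardinalities $n,n'$ and with $\Delta\le\G(K,L)+C\sqrt N$. Lemma~\ref{lem:lin} bounds $\|w_0\|_2$. When the eigenvalues agree, $n=n'$ and $w_0=w$.
\end{proof}

\begin{corollary}
If $K$ and $L$ have the same nonzero eigenvalues and $\rho_K=\rho_L=1$, then
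\[
|W-\G|\le C\sqrt{N\log(2+\G^2/N)}\le C\sqrt{N\log\log N}.
\]
Thus $W/\G\to1$ along any sequence for which $\G^2/N\to\infty$.
\end{corollary}
\begin{proof}
Here $v_K=v_L=0$. By \eqref{eq:weyl} and $\omega_1\ge c/N$, we have $\G^2\le2\sum_{j\le m}\omega_j^{-1}\le CN\log N$. Take $\eps=\max\bigl(R^{-1/2},(2+\G/\sqrt N)^{-1}\bigr)$, for which $\eps\G\le C\sqrt N$.
\end{proof}

\begin{remark}
For $d\ge3$, the bound $Cs^{d/2}$ which precedes \eqref{eq:weyl} gives $\tr\Gamma_K\le CN$, so only the intensities contribute to the leading term. The covariances matter in the plane, as we now illustrate.
\end{remark}

\subsection{Plane waves}

Let $\Lambda=[0,R]^2$ with $R$ an integer. For an integer $q\ge1$, let $P_q$ be the projection onto the span of the $N$ functions $R^{-1}e^{2i\pi qk\cdot x/R}$, $k\in\{1,\dots,R\}^2$.

\begin{corollary}\label{cor:waves}
Fix $p\in(0,1]$. If $q=q(R)$ is large enough, then as $R\to\infty$,
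\[
\mathcal W_c(\mu_{pP_1},\mu_{pP_q})\sim\bigl(1-\sqrt{1-p}\bigr)^2\ \frac{N\log N}{8\pi}.
\]
\end{corollary}
\begin{proof}
The $u_j$ are the normalized products $\cos(\pi l_1x_1/R)\cos(\pi l_2x_2/R)$ with integers $l_1,l_2\ge0$, and $\omega_j=\pi^2|l|^2/R^2$. Hence $\Gamma_\infty=\diag(1/\omega_j)_{j\le m}$ has trace equivalent to $N\log N/(4\pi)$.

Let $c_k$, $k\in\mathbf Z^2$, be the coefficients of a real function $f$ in the orthonormal Fourier basis of $\Lambda$, and let $\eta_k=(1-|k_1|/R)_+(1-|k_2|/R)_+$. Under $\mu_{P_q}$, \eqref{eq:var} reads
\[
\Var\xi(f)=\sum_k|c_k|^2-\sum_k\eta_k|c_{qk}|^2 .
\]
If $c_0=0$, the last sum tends to zero as $q\to\infty$. So $\Gamma_{P_q}\to\Gamma_\infty$.

For $q=1$, we use $1-\eta_k\le\sqrt{|k_1|/R}+\sqrt{|k_2|/R}$. The coefficients of $u_j$ satisfy $|c_k|\le C\prod_{i=1,2}\bigl(1+\bigl||k_i|-l_i/2\bigr|\bigr)^{-1}$. Thus $\Var\xi(u_j)\le C\omega_j^{1/4}$, and $\tr\Gamma_{P_1}\le CN$ by \eqref{eq:weyl}.

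Finally, $\Gamma_{pP_q}=p^2\Gamma_{P_q}+p(1-p)\Gamma_\infty$. The triangle inequality for the distance between Gaussian laws gives, for large $q$,
\[
\G(pP_1,pP_q)=\bigl(\sqrt p-\sqrt{p(1-p)}\bigr)\sqrt{\tr\Gamma_\infty}+O(\sqrt N).
\]
Apply Theorem~\ref{thm:main} with $\alpha=\beta=p$, let $R\to\infty$, and then let $\eps\to0$.
\end{proof}

For $p=1$, the two kernels are projections whose eigenfunctions all have the same modulus. The bound stated in \cite[Theorem 13]{DM} is then zero, whereas the cost is of order $N\log N$.

\section{Stationary processes}\label{sec:stat}

Let $\mu=\mu_K$ be a DPP on $\R^2$ whose law is translation invariant. The kernel itself need not be invariant, so the Ginibre process is included. A stationary matching requires equal intensities, which we normalize to one. Then $|K(x,y)|^2=\kappa_\mu(x-y)$, with $\kappa_\mu\le1$ and $\int\kappa_\mu\le1$. Write $\hat f(k)=\int f(x)e^{-2i\pi k\cdot x}\dif x$. The \emph{structure factor} $S_\mu=1-\hat\kappa_\mu$ satisfies $\Var\xi(f)=\int|\hat f|^2S_\mu$. By \eqref{eq:var}, $0\le S_\mu\le1$. As $\hat\kappa_\mu\ge0$ and $\kappa_\mu\le1$, we also have $\int\hat\kappa_\mu\le1$.

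\begin{definition}
A stationary matching of $\mu$ and $\nu$ is a point process $\pi$ on $\R^2\times\R^2$, invariant in law under diagonal translations, whose marginals $\xi$ and $\zeta$ have laws $\mu$ and $\nu$. With $A=[0,1]^2$, its cost is
\[
\E\sum_{(x,y)\in\pi,\ x\in A}|x-y|^2 .
\]
We denote by $\overline W(\mu,\nu)^2$ the infimum of these costs. This is the distance per unit volume studied in \cite{EHJM}.
\end{definition}

\begin{theorem}\label{thm:stat}
Let $\mu$ and $\nu$ be stationary DPP of unit intensity on $\R^2$, and let
\[
\mathcal I=\int_{|k|\le1}\Bigl(\sqrt{S_\mu(k)}-\sqrt{S_\nu(k)}\Bigr)^2\frac{\dif k}{|k|^2}.
\]
There is an absolute constant $C$ such that
\[
C^{-1}(1+\mathcal I)\le1+\overline W(\mu,\nu)^2\le C(1+\mathcal I).
\]
In particular, $\overline W(\mu,\nu)$ is finite if and only if $\mathcal I$ is finite.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Assume $\mathcal I<\infty$. The restrictions of the two kernels to $\Lambda=[0,R]^2$ satisfy Hypothesis~\ref{hyp} with $\alpha=\beta=1$. Extend the $u_j$ by zero. Integrate one white noise against the real functions whose Fourier transforms are $\omega_j^{-1/2}\sqrt{S_\mu}\,\hat u_j$ and $\omega_j^{-1/2}\sqrt{S_\nu}\,\hat u_j$. This couples the two Gaussian laws, so
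\[
\G^2\le\int_{\R^2}\bigl(\sqrt{S_\mu}-\sqrt{S_\nu}\bigr)^2\sum_{j\ge1}\frac{|\hat u_j(k)|^2}{\omega_j}\dif k .
\]
Let $\varphi$ have mean zero on $\Lambda$ and vanish outside. Integration by parts and the scale invariant trace inequality give
\[
2\pi|k|\,|\hat\varphi(k)|\le\int_\Lambda|\nabla\varphi|+\int_{\partial\Lambda}|\varphi|\le C\int_\Lambda|\nabla\varphi|\le C\sqrt N\,\|\nabla\varphi\|_{L^2(\Lambda)}.
\]
By \eqref{eq:H}, the sum over $j$ is at most $CN/|k|^2$. For $|k|>1$, we use $(\sqrt{S_\mu}-\sqrt{S_\nu})^2\le\hat\kappa_\mu+\hat\kappa_\nu$. Altogether, $\G^2\le CN(1+\mathcal I)$.

The second part of Theorem~\ref{thm:main} now gives a coupling on $\Lambda$ and a partial matching of expected cost at most $CN(1+\mathcal I)$. The expected number of unmatched points is $\E|\xi(\Lambda)-\zeta(\Lambda)|\le2R$. Tile the plane with independent copies of this construction and translate by a uniform point of $\Lambda$. We obtain stationary triples $(\xi_R,\zeta_R,\pi_R)$ whose local counts are bounded in $L^2$. They are therefore tight for the vague topology.

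Let $(\xi,\zeta,\pi)$ be a limit in law along a sequence $R\to\infty$. It is stationary, $\xi$ and $\zeta$ have laws $\mu$ and $\nu$, and they dominate the marginals of $\pi$. By Fatou's lemma, the cost of $\pi$ is at most $C(1+\mathcal I)$. The pairs of $\pi_R$ of length at most $r$ have intensity at least $1-2/R-C(1+\mathcal I)/r^2$. Letting $R\to\infty$ by uniform integrability, and then $r\to\infty$, we see that the marginals of $\pi$ have intensity one. Hence they equal $\xi$ and $\zeta$.

\emph{Lower bound.} Let $\pi$ be a stationary matching of finite cost $M$. Let $q$ be a smooth even function with values in $[-1,1]$ and compact support in $\{0<|k|<1\}$. Define an even Schwartz function $h$ by $\hat h=q/|k|^2$, and consider the stationary field $u=h*(\xi+\zeta)$. By stationarity, an absolutely integrable sum over pairs may be anchored at either point of the pair. Hence
\begin{equation}\label{eq:mtp}
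\E\sum_{(x,y)\in\pi,\ x\in A}\bigl(u(x)-u(y)\bigr)=\E\int_Au\dif(\xi-\zeta)=\int q\,\frac{S_\mu-S_\nu}{|k|^2}\dif k .
\end{equation}
In the second equality, the terms $\E\int_A(h*\zeta)\dif\xi$ and $\E\int_A(h*\xi)\dif\zeta$ cancel because $h$ is even.

Let $g=\sup\{|u(x)-u(y)|/|x-y|:\ x\in A,\ y\ne x\}$. By the Cauchy--Schwarz inequality, \eqref{eq:mtp} is at most $\sqrt M\,\E[\xi(A)g^2]^{1/2}\le C\sqrt M\,\|g\|_4$. Let $B_r$ be the disc of radius $r$ centered at the origin. Morrey's inequality on $B_{3|x-y|}$, used when $|x-y|\ge1$, gives
\[
g\le\sup_{B_3}|\nabla u|+C\sup_{r\ge3}\Bigl(\frac1{|B_r|}\int_{B_r}|\nabla u|^3\Bigr)^{1/3}.
\]
We apply the embedding $W^{1,4}(B_3)\subset L^\infty(B_3)$ to the first term, and Wiener's maximal ergodic inequality in $L^{4/3}$ \cite{Wiener} to the second. By stationarity,
\[
\|g\|_4\le C\bigl(\|\nabla u(0)\|_4+\|\nabla^2u(0)\|_4\bigr).
\]

Let $f$ be a first or second derivative of $h$, so that $|\hat f|\le C|q|/|k|$. The variable $\xi(f)$ is centered, with variance at most $C\int q^2S_\mu|k|^{-2}\dif k$. Its fourth cumulant is a universal linear combination of the traces of $f^{n_1}K\cdots f^{n_l}K$ with $n_1+\dots+n_l=4$, see \cite{Soshnikov}. The map $\varphi\mapsto K^{1/2}\varphi K^{1/2}$ is a contraction from $L^p$ to the Schatten class of order $p$ for $p=1$ and $p=\infty$, and so for all $p$ by interpolation. By H\"older's inequality, the fourth cumulant is at most $C\int f^4$. The Hausdorff--Young inequality bounds this by $C\|\hat f\|_{L^{4/3}}^4\le C$. The same holds for $\zeta(f)$, and we conclude that
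\[
\int q\,\frac{S_\mu-S_\nu}{|k|^2}\dif k\le C\sqrt M\,\Bigl(1+\int q^2\,\frac{S_\mu+S_\nu}{|k|^2}\dif k\Bigr)^{1/2}.
\]
By approximation, we may take $q=\car_{\{\eta<|k|<1\}}(S_\mu-S_\nu)/(S_\mu+S_\nu)$, with $0/0=0$ and $\eta>0$. The two integrals are then equal and finite, so they are at most $C(1+M)$. Since $(S_\mu-S_\nu)^2/(S_\mu+S_\nu)\ge(\sqrt{S_\mu}-\sqrt{S_\nu})^2$, letting $\eta\to0$ gives $\mathcal I\le C(1+M)$.
\end{proof}

For the usual kernels, this criterion can be read on the eigenvalues. If $(\lambda_i^R)$ are those of the restriction of $K$ to $[0,R]^2$, then
\[
\frac1{R^2}\sum_i\lambda_i^R=1,\qquad\lim_{R\to\infty}\frac1{R^2}\sum_i(\lambda_i^R)^2=\int\kappa_\mu=:\gamma_\mu\in(0,1].
\]
For $\gamma\in(0,1]$, let $\mathfrak G_\gamma$ be the Ginibre process of intensity $1/\gamma$ in which each point is kept independently with probability $\gamma$.

\begin{corollary}
Let $\mu$ and $\nu$ be as in Theorem~\ref{thm:stat}, and assume that $\int(\kappa_\mu+\kappa_\nu)(x)\log(2+|x|)\dif x<\infty$. Then $\overline W(\mu,\nu)$ is finite if and only if $\gamma_\mu=\gamma_\nu$. In particular, $\mu$ is at finite distance from exactly one of the processes $\mathfrak G_\gamma$.
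\end{corollary}
\begin{proof}
We have $S_\mu(0)=1-\gamma_\mu$ and
\[
\Bigl(\sqrt{S_\mu(k)}-\sqrt{S_\mu(0)}\Bigr)^2\le S_\mu(k)-S_\mu(0)=\int\kappa_\mu(x)\bigl(1-\cos(2\pi k\cdot x)\bigr)\dif x .
\]
The integral of $1-\cos(2\pi k\cdot x)$ against $|k|^{-2}\dif k$ on the unit disc is at most $C\log(2+|x|)$. So $\sqrt{S_\mu}-\sqrt{1-\gamma_\mu}$ is square integrable for this measure, and likewise for $\nu$. The measure has infinite mass, hence $\mathcal I$ is finite exactly when $\gamma_\mu=\gamma_\nu$. Finally, $\mathfrak G_\gamma$ is a DPP of unit intensity with $\kappa(x)=e^{-\pi|x|^2/\gamma}$, whose integral is $\gamma$.
\end{proof}

The sufficiency in the case $\gamma_\mu=\gamma_\nu=1$ follows from \cite{LRY,HL}. When $\gamma_\mu=\gamma_\nu<1$, both processes are infinitely far from the Lebesgue measure, and they can still be matched with each other at finite cost.

\end{document}
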